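# Spherical Designs and the Cost of Input Normalization in Softmax Gating Multinomial Logistic Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Akbarian, Nguyen and Ho proposed transforming the input of the softmax gate in a multinomial logistic mixture of experts (MoE). They recommended the normalization $X/\|X\|$, with a claimed rate of $n^{-1/4}$ for over-specified parameters, however many experts are fitted. We show that this rate fails, even for generic true experts. Under this gate, copies of one expert placed on a spherical design are nearly indistinguishable from a single expert.

If $m$ fitted components can approach one true component, the maximum likelihood estimator of the gating slopes has exact rate $n^{-1/(2m)}$ in dimension two. In dimension $d$, the rate drops to $n^{-1/6}$ at $m=d+1$ and to $n^{-1/8}$ at $m=2d$. We determine the order of the exponent for all $m$ up to exponential size in $d$, and for fixed $d$ when the fitted weights are comparable. The matching upper bounds rest on new size bounds for designs whose points need not lie on a sphere. Finally, dividing by any $\ell_p$ norm with $p\ne2$ restores the rate $n^{-1/4}$.

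## 1 Introduction

A mixture of experts (Jacobs et al., 1991) combines several predictors through input-dependent weights. When too many experts are fitted, the parameter estimation rates depend on the differential equations satisfied by the components. For Gaussian mixtures, Ho and Nguyen (2016) traced slow rates to the heat equation, and Nguyen et al. (2023) extended this analysis to softmax gating. Zhang and Zhang (2026) recently solved the resulting polynomial systems.

For classification, Nguyen et al. (2024a) introduced gates that act on a transformed input $M(X)$. Their Theorem 4.4 gives the rate $n^{-1/4}$, up to logarithms, under a linear independence condition on $M$. They list $M(X)=X/\|X\|$ as satisfying the condition and recommend it in practice. Later work treats model selection (Tran et al., 2026) and sigmoid gates (Pham et al., 2026). Slow rates are also known for the cosine router (Nguyen et al., 2024b), where they come from normalizing the gating *parameter*.

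The map $X/\|X\|$ does not satisfy the independence condition, because its squared coordinates sum to one. This paper determines the statistical cost of that identity.

**Problem Setup.** Let $X\in\mathbb R^d$ with $d\ge2$, and $Y\in[K]$ with $K\ge2$. Put $M(x)=x/\|x\|_\star$ for a norm $\|\cdot\|_\star$, which is the Euclidean norm unless stated otherwise. A mixing measure $G$ is a list of components $(\beta_{0i},\beta_{1i},\eta_i)$, where $\eta_i=(a_{is},b_{is})_{s<K}$ and $(a_{iK},b_{iK})=0$. Its conditional density is

$$
g_G(s\mid x)=\sum_i\frac{\exp(\beta_{1i}^\top M(x)+\beta_{0i})}{\sum_{i'}\exp(\beta_{1i'}^\top M(x)+\beta_{0i'})}\cdot\frac{\exp(a_{is}+b_{is}^\top x)}{\sum_{s'}\exp(a_{is'}+b_{is'}^\top x)}. \tag{1}
$$

Let $\mathcal O_k(\Theta)$ consist of the lists with at most $k$ components in a compact set $\Theta=[\underline\beta,\overline\beta]\times\Theta_1\times\Omega$. The data are $n$ independent draws from a measure $G_*\in\mathcal O_k(\Theta)$ with $k_*$ components, whose gating slopes are interior to $\Theta_1$. We assume the following throughout.

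- **(A1)** $X$ is bounded and almost surely nonzero. The interior of its support meets every ray from the origin.
- **(A2)** The vectors $b^*_{js}$, for $j\le k_*$ and $s<K$, are linearly independent over $\mathbb Q$.
- **(A3)** $k_*<k<2k_*$.

Assumption (A2) holds for almost every choice of experts and excludes expert collapse. Assumption (A3) cannot be dropped. With $k\ge 2k_*$, duplicating every expert with a common shift of the gating slope leaves (1) unchanged, as Zhang and Zhang (2026) observed for Gaussian experts.

Three numbers describe the fitted class:

$$
m=k-k_*+1,\qquad N=\max_j e^{\beta^*_{0j}-\underline\beta},\qquad \lambda=\max_j e^{\overline\beta-\beta^*_{0j}}\ge1 .
$$

At most $m$ fitted components can approach one true component, while $N$ and $\lambda$ control how small their relative weights can be. We assume $N>2$. For example, zero true biases and $\beta_0\in[-\log N,0]$ give $\lambda=1$.

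**Maximum Likelihood Estimation.** The MLE $\widehat G_n$ is any measurable maximizer of $\sum_{i\le n}\log g_G(Y_i\mid X_i)$ over $\mathcal O_k(\Theta)$.

**Main Challenges.** For a unit vector $\omega$, the gate numerator $u=\exp(\beta_1^\top\omega+\beta_0)$ solves the Helmholtz equation

$$
\sum_{a=1}^d\frac{\partial^2u}{\partial(\beta_1^{(a)})^2}=u=\frac{\partial u}{\partial\beta_0}. \tag{2}
$$

A change of bias can therefore hide an isotropic splitting of the slope. Spherical designs extend this cancellation to higher orders. For the converse, the classical size bounds for spherical designs do not apply, because the fitted slopes may lie at different distances from the true slope.

**Table 1.** Exponent $r$ in the rate $n^{-1/(2r)}$ for over-specified gating slopes. Corollary 3.5 gives the conditions on $N$.

| Norm | Setting | Exponent $r$ |
|---|---|---|
| $\ell_2$ | $d=2$ | $m$ |
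| $\ell_2$ | $2\le m\le d$ | $2$ |
| $\ell_2$ | $d<m<2d$ | $3$ |
| $\ell_2$ | $2d\le m<d(d+3)/2$ | $4$ |
| $\ell_2$ | $Cd^2\le m\le(d/48)^3$ | $6$ |
| $\ell_2$ | $d\le m\le e^{cd}$ | $\asymp\log m/\log(d/\log m)$ |
| $\ell_2$ | $d$ fixed, comparable weights | $\asymp m^{1/(d-1)}$ |
| $\ell_p$, $p\ne2$ | every $m$ and $d$ | $2$ |

**Contribution.**

1. **Euclidean normalization.** We bound the exponent from below by spherical designs and from above by a larger class, which we call harmonic designs. The lower bound applies to the MLE itself, at every fixed $G_*$ satisfying our assumptions. Size bounds for harmonic designs then give Table 1.
2. **Non-Euclidean normalization.** Among norms satisfying an identifiability condition, which include all $\ell_p$ norms, only those induced by an inner product lose the rate $n^{-1/4}$.

**Practical Implications.** The slowdown begins at exactly $d$ spare experts, so it matters most for low-dimensional routers. Expert parameters keep the rate $n^{-1/4}$. Replacing $\|X\|_2$ by $\|X\|_1$ or $\|X\|_4$ removes the slowdown and keeps the gate scale-invariant.

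**Outline.** Section 2 collects tools. Sections 3 and 4 treat Euclidean and non-Euclidean normalization, and Section 5 discusses what remains open. Full proofs are in the appendices.

**Notations.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb S$ for the unit sphere of $\|\cdot\|_\star$. Integrals over the Euclidean sphere use the uniform probability measure. The Hellinger distance between the laws of $(X,Y)$ under $G$ and $G'$ is $h(G,G')$. The symbols $\lesssim$ and $\asymp$ denote comparison up to positive constants.

## 2 Preliminaries

This section applies to any norm. Assign each component of $G$ to a nearest true expert $\eta_j^*$, and let $\mathcal C_j$ be the resulting Voronoi cells. Let $W_j(\omega;G)$ be the total gate weight of $\mathcal C_j$ when $M(x)=\omega$.

Call $\omega\in\mathbb S$ *generic* if the numbers $b_{js}^{*\top}\omega$, $s<K$, are linearly independent over $\mathbb Q$. By (A2), this excludes only countably many hyperplanes. The gate is constant along each ray, which lets us separate it from the experts.

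**Proposition 2.1 (Identifiability).** *Let $G_n,G_n'\in\mathcal O_k(\Theta)$, where every expert of $G_n'$ is a true expert. Suppose that $h(G_n',G_*)\to0$ and $\delta_n:=h(G_n,G_n')\to0$. Then no cell of $G_n$ is empty for large $n$, and*

$$
\|\eta_i^n-\eta_j^*\|^{\min(2,|\mathcal C_j|)}=O(\delta_n),\qquad W_j(\omega;G_n)-W_j(\omega;G_n')=O(\delta_n)
$$

*for all $j$, all $i\in\mathcal C_j$ and each generic $\omega$.*

The next tool removes logarithmic factors. Rates of this kind for compact analytic models are familiar from Watanabe (2009). We prove the uniform version that we need.

**Proposition 2.2 (Density Estimation Rate).** *Uniformly over $G,G'\in\mathcal O_k(\Theta)$,*

$$
h(G,G')\asymp\sup_{s,\;x\in\operatorname{supp}X\setminus\{0\}}|g_G-g_{G'}|\asymp\mathbb E_X\sum_s|g_G-g_{G'}|,
\qquad
\mathbb E_G\,h^2(\widehat G_n,G)\lesssim \frac1n .
$$

In particular, $h$ is equivalent to the averaged Hellinger distance of Nguyen et al. (2024a).

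**Voronoi-based Loss.** As in Manole and Ho (2022), the exponents depend on the cell sizes. We also minimize over common translations $(\tau_0,\tau_1)$ of the gate. For $i\in\mathcal C_j$, put

$$
q_i=\exp(\beta_{0i}-\tau_0-\beta^*_{0j}),\qquad v_i=\beta_{1i}-\tau_1-\beta^*_{1j}. \tag{3}
$$

Given a function $r(\cdot)$ with $r(0)=r(1)=1$, write $r_j=r(|\mathcal C_j|)$ and define

$$
\mathcal L_r(G,G_*)=\inf_{\tau_0,\tau_1}\sum_j\Big[\Big|\sum_{i\in\mathcal C_j}q_i-1\Big|^{\max(1,r_j/2)}+\sum_{i\in\mathcal C_j}\big(\|v_i\|^{r_j}+\|\eta_i-\eta_j^*\|^{\min(2,r_j)}\big)\Big].
$$

Our lower bounds use the *spread*

$$
\operatorname{sp}(G)=\max_j\max_{i,i'\in\mathcal C_j}\|\beta_{1i}-\beta_{1i'}\|.
$$

Under every translation, some gating slope has error at least $\operatorname{sp}(G)/2$.

## 3 Multinomial Logistic MoE with Euclidean Normalization

**Definition 3.1 (Designs).** A *harmonic design of strength $t$* consists of finitely many weights $p_i>0$ summing to one and points $v_i\in\mathbb R^d$, not all zero, such that

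$$
\sum_ip_iH(v_i)=0
$$

for every homogeneous harmonic polynomial $H$ of degree $1,\dots,t$. The design is *spherical* if every $\|v_i\|=1$.

Spherical designs in this sense are the weighted versions of those of Delsarte et al. (1977). We define two exponents:

- $\overline r(m)$ is the least $t\ge1$ such that no harmonic design of strength $t$ has at most $m$ points and all weights at least $1/(\lambda N)$.
- $\underline r(m)$ is the least $t\ge1$ such that no spherical design of strength $t$ has at most $m$ points and all weights greater than $1/N$.

For $m\ge2$, an antipodal pair and Theorem 3.4(a) give $2\le\underline r(m)\le\overline r(m)\le m$.

### 3.1 Upper and Lower Bounds

**Theorem 3.2 (Parameter Estimation Rate).** *For all $G\in\mathcal O_k(\Theta)$,*

$$
h(G,G_*)\gtrsim\mathcal L_{\overline r}(G,G_*).
$$

*Consequently, $\mathbb E\,\mathcal L_{\overline r}(\widehat G_n,G_*)\lesssim n^{-1/2}$.*

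Thus parameters fitted by one component converge at rate $n^{-1/2}$, and over-specified experts at rate $n^{-1/4}$. Over-specified gating slopes have error $O_P(n^{-1/(2\overline r(m))})$.

**Theorem 3.3 (Lower Bound).** *Let $r=\underline r(m)$.*

*(i) For small $\varepsilon>0$, there is $G_\varepsilon\in\mathcal O_k(\Theta)$ with $\operatorname{sp}(G_\varepsilon)\asymp\varepsilon$ and $h(G_\varepsilon,G_*)\lesssim\varepsilon^r$. Hence no test can asymptotically distinguish $G_*$ from $G_{\varepsilon_n}$ if $\varepsilon_n=o(n^{-1/(2r)})$.*

*(ii) There is $c>0$ such that*

$$
\liminf_{n\to\infty}\mathbb P_{G_*}\big(\operatorname{sp}(\widehat G_n)\ge c\,n^{-1/(2r)}\big)>0.
$$

Near $G_*$, the loss $\mathcal D_2$ of Nguyen et al. (2024a) dominates a multiple of $\operatorname{sp}^2$. The regular simplex gives $r\ge3$ when $m\ge d+1$ and $N>d+1$. Both conclusions of their Theorem 4.4 then fail for $M(X)=X/\|X\|$, even modulo translations.

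### 3.2 Values of the Exponent

Delsarte et al. (1977) proved that a spherical design of strength $t$ has at least $B(d,t)$ points, where

$$
B(d,2l)=\binom{d+l-1}{l}+\binom{d+l-2}{l-1},\qquad B(d,2l+1)=2\binom{d+l-1}{l}.
$$

This bound is false for harmonic designs: Appendix B gives one of strength $7$ in $\mathbb R^3$ with $18<B(3,7)=20$ points. The following bounds do hold.

**Theorem 3.4 (Size of Harmonic Designs).** *Consider a harmonic design of strength $t$ with $m$ points in $\mathbb R^d$.*

*(a) $m\ge t+1$.*

*(b) If $t\in\{2,3,4\}$, then $m\ge B(d,t)$. These values are $d+1$, $2d$ and $d(d+3)/2$.*

*(c) If $t\ge2l$ for an integer $l\ge1$, then $m>(d/(16l))^l$.*

*(d) Let $\nu=\lfloor d/2\rfloor\ge2$. If $\binom{D+\nu-1}{\nu-1}>m$, then $t\le4\nu(D-1)^2+1$.*

*(e) Some weight is at most $1/B(d,t)$.*

**Corollary 3.5 (Exact Rates).** *Write $\underline r=\underline r(m)$ and $\overline r=\overline r(m)$, and suppose that $N>m$.*

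1. *If $d=2$, then $\underline r=\overline r=m$.*
2. *On the ranges $2\le m\le d$, $\;d<m<2d$ and $2d\le m<d(d+3)/2$, we have $\underline r=\overline r=2$, $3$ and $4$, respectively.*
3. *With constants depending only on $d$,*
$$
m^{1/(d-1)}\lesssim\underline r\le\overline r\lesssim(\lambda N)^{1/(d-1)}.
$$
*The two sides match when the weights are comparable, meaning $\lambda N=O(m)$. For $d\ge4$ and any $\lambda,N$, we also have $\overline r\lesssim m^{2/(\lfloor d/2\rfloor-1)}$.*
4. *Suppose that $N$ exceeds a threshold depending only on $m$ and $d$. There are universal constants $C,c>0$ such that $\underline r=\overline r=6$ for $Cd^2\le m\le(d/48)^3$, and*
$$
\frac14\cdot\frac{\log m}{\log(d/\log m)}\le\underline r\le\overline r\le6\cdot\frac{\log m}{\log(d/\log m)}\qquad\text{for }d\le m\le e^{cd}.
$$
5. *If there is an equal-weight spherical design of strength $t$ with at most $m$ points, and $\lambda N<B(d,t+1)$, then $\underline r=\overline r=t+1$.*

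Part 5 turns the exceptional configurations, whose strengths are listed by Cohn and Kumar (2007), into exact MLE rates.

| Configuration | $d$ | $m$ | Strength | Condition | Rate |
|---|---|---|---|---|---|
| Icosahedron | 3 | 12 | 5 | $\lambda N<16$ | $n^{-1/12}$ |
| 600-cell | 4 | 120 | 11 | $\lambda N<140$ | $n^{-1/24}$ |
| $E_8$ roots | 8 | 240 | 7 | $\lambda N<450$ | $n^{-1/16}$ |
| Leech minimal vectors | 24 | 196560 | 11 | $\lambda N<573300$ | $n^{-1/24}$ |

### 3.3 Proof Sketches

**Theorem 3.2.** By (A3), some cell is a singleton, and we use it to fix the translation. Proposition 2.1 then shows that $\sum_{i\in\mathcal C_j}q_ie^{v_i^\top\omega}$ is close to one on the sphere. If the slopes converged too slowly, their rescaled limits would form a harmonic design of strength $\overline r(|\mathcal C_j|)$.

**Theorem 3.3.** Split one true component along a spherical design of radius $\varepsilon$. The first visible term in the gate has size $\varepsilon^r$ and degree $r$ in $\omega$, and a fit with spread $o(\varepsilon)$ cannot reproduce it. When $\varepsilon^r$ is a large multiple of $n^{-1/2}$, the MLE under $G_\varepsilon$ therefore has spread at least of order $\varepsilon$ with probability at least one half. A change of measure transfers this event to $G_*$.

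## 4 Multinomial Logistic MoE with Non-Euclidean Normalization

Equation (2) holds because the Euclidean sphere is a quadric. We can remove it by changing the norm.

**Definition 4.1 (Admissible Norm).** A norm is *admissible* if no finite sum $\sum_iq_ie^{v_i^\top\omega}$, with all $q_i>0$ and some $v_i\ne0$, is constant on its unit sphere.

**Example.** Every $\ell_p$ norm with $1\le p\le\infty$ is admissible (Lemma A.1).

**Theorem 4.2 (Parameter Estimation Rate).** *Let $\|\cdot\|_\star$ be admissible, and let $r_\circ$ equal $2$ on all cell sizes of at least two.*

*(i) If the norm is not induced by an inner product, then $h(G,G_*)\gtrsim\mathcal L_{r_\circ}(G,G_*)$ on $\mathcal O_k(\Theta)$, and Theorem 3.3 holds with $r=2$. The gating slopes thus have exact rate $n^{-1/4}$ for every $m$.*

*(ii) If the norm is induced by an inner product, that inequality fails whenever $m\ge d+1$ and $N>d+1$.*

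## 5 Discussion

Euclidean normalization of the gate input can make the estimation of gating slopes slower than any prescribed polynomial rate, once enough experts are fitted. The cause is the shape of the unit sphere, and every other $\ell_p$ normalization avoids it.

**Technical novelty.** The passage from a differential equation to a polynomial system follows Ho and Nguyen (2016). The new steps are the link to designs, the lower bound for the MLE at a fixed truth, and the treatment of unequal radii in Theorem 3.4. Parts (c) and (e) of that theorem adapt arguments of Bannai et al. (2015) and Delsarte et al. (1977), respectively. Part (d) differentiates polynomial relations under rotations, and borrows the minimal-degree device of Guth and Katz (2010).

**Limitation and future directions.** We do not prove that $\underline r=\overline r$ in general. For fixed $d\ge3$ and arbitrarily small weights, the order of the exponent remains open between the bounds above. Our upper bounds are pointwise in $G_*$ and do not cover collapsed experts.

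## A Proofs for Convergence Rates of Parameter Estimation

Generic directions are dense in $\mathbb S$, and polynomials of bounded degree form a finite-dimensional space. This gives the following fact.

**(F)** For each $r$, there are finitely many generic directions $\omega_a$ such that $\sup_{\mathbb S}|P|\lesssim\max_a|P(\omega_a)|$ for all polynomials $P$ of degree at most $r$.

**Lemma A.1.** *Every $\ell_p$ norm is admissible.*

*Proof.* Suppose that $\Phi(\omega)=\sum_iq_ie^{v_i^\top\omega}$ equals one on $\mathbb S$, with some $v_i\ne0$.

For $p=2$, let $v_1$ have the largest norm, and rotate so that $v_1=\|v_1\|e_1$. The identity on the circle $e_1\cos\theta+e_2\sin\theta$ continues analytically to $\omega=e_1\cosh y+\mathrm i\,e_2\sinh y$. As $y\to\infty$, the terms with $v_i=v_1$ are positive, diverge, and dominate all the others. This is a contradiction.

Now let $p\ne2$. If a nonzero vector were orthogonal to all $v_i$, then $\Phi$ would be constant in that direction, and hence on the whole unit ball. This is impossible, since its Hessian is nonzero. So the Hessian is positive definite. It follows that $\Phi(0)<1$ and that $\omega^\top\nabla\Phi(\omega)>0$ on $\mathbb S$. Thus $\mathbb S$ is a smooth hypersurface with strictly positive curvature. But at $e_1$, the $\ell_p$ sphere is not $C^2$ if $p<2$ and has zero curvature if $p>2$. ∎

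### A.1 Proof of Theorem 3.2

Suppose that $\delta_n/\mathcal L_{\overline r}(G_n,G_*)\to0$, where $\delta_n=h(G_n,G_*)$. The loss is bounded, so $\delta_n\to0$. Pass to a subsequence on which the cells are fixed and all parameters converge. We show that the loss is $O(\delta_n)$, which is a contradiction.

**Step 1: Reduction to the gate.** Apply Proposition 2.1 with $G_n'=G_*$. It bounds the expert terms of the loss by $O(\delta_n)$ and shows that all cells are nonempty. By (A3), some cell $\mathcal C_{j_0}$ is a singleton.

Choose the translation in (3) so that this singleton has $q=1$ and $v=0$. Then $e^{\tau_0}\le\lambda$, so every $q_i\ge1/(\lambda N)$. For each $j$ and each generic $\omega$,

$$
Z_j(\omega):=\sum_{i\in\mathcal C_j}q_ie^{v_i^\top\omega}
=\frac{W_j(\omega;G_n)\,W_{j_0}(\omega;G_*)}{W_{j_0}(\omega;G_n)\,W_j(\omega;G_*)}=1+O(\delta_n).
$$

The limit of $Z_j$ therefore equals one on $\mathbb S$. Admissibility gives $\varepsilon_n:=\max_{i\in\mathcal C_j}\|v_i\|\to0$ and $\sum_{i\in\mathcal C_j}q_i\to1$.

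Fix $j$ and put $r=r_j$. Let $P_n$ be the Taylor polynomial of $Z_j-1$ of degree $r$ about $\omega=0$. By (F),

$$
\sup_{\mathbb S}|P_n|\lesssim\delta_n+\varepsilon_n^{r+1}. \tag{4}
$$

**Step 2: Slopes.** We claim that $\varepsilon_n^r=O(\delta_n)$. Otherwise $\delta_n=o(\varepsilon_n^r)$ along a subsequence on which each $v_i/\varepsilon_n$ converges.

Let $H$ be homogeneous and harmonic of degree $l\in[r]$. By the Funk–Hecke formula, $\int(v^\top\omega)^aH(\omega)\,d\omega$ vanishes for $a<l$, and equals $c_lH(v)$ with $c_l>0$ for $a=l$. Integrating $P_nH$ and using (4) gives

$$
\frac{c_l}{l!}\sum_{i\in\mathcal C_j}q_iH(v_i)=O(\varepsilon_n^{l+1})+o(\varepsilon_n^r)=o(\varepsilon_n^l).
$$

Hence the limits of $(q_i,v_i/\varepsilon_n)$ form a harmonic design of strength $r$. It has $|\mathcal C_j|$ points and weights at least $1/(\lambda N)$, contradicting the definition of $\overline r$.

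**Step 3: Weights.** Average $P_n(\omega)$ and $P_n(-\omega)$. By (4) and Step 2,

$$
\Big|\sum_{i\in\mathcal C_j}q_i-1\Big|\lesssim\delta_n+\varepsilon_n^2 .
$$

Raised to the power $\max(1,r/2)$, this is $O(\delta_n)$. The inequality follows, and Proposition 2.2 gives the bound for the MLE. ∎

### A.2 Proof of Theorem 3.3

**Step 1: Construction.** Take a spherical design $(p_i,u_i)$ of strength $r-1$, with at most $m$ points and weights greater than $1/N$. By the definition of $r$, it does not have strength $r$.

Relabel so that component $1$ attains the maximum defining $N$. The number $c(\varepsilon)=\int e^{\varepsilon u^\top\omega}du$ does not depend on $\omega\in\mathbb S$. Obtain $G_\varepsilon$ by replacing component $1$ with the components

$$
\big(\beta^*_{01}+\log p_i-\log c(\varepsilon),\ \ \beta^*_{11}+\varepsilon u_i,\ \ \eta_1^*\big).
$$

For small $\varepsilon$, this measure belongs to $\mathcal O_k(\Theta)$. The $u_i$ have weighted mean zero, so $\operatorname{sp}(G_\varepsilon)\asymp\varepsilon$.

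The replacement multiplies the gate numerator of expert $1$ by

$$
\frac{\sum_ip_ie^{\varepsilon u_i^\top\omega}}{c(\varepsilon)}=1+\varepsilon^r\Psi(\omega)+O(\varepsilon^{r+1}),\qquad
\Psi(\omega)=\frac1{r!}\Big[\sum_ip_i(u_i^\top\omega)^r-\int(u^\top\omega)^rdu\Big].
$$

Therefore $\sup|g_{G_\varepsilon}-g_{G_*}|\lesssim\varepsilon^r$. Squared Hellinger distance is subadditive over independent observations, so (i) follows.

Some harmonic $H$, homogeneous of degree $r$, has $\sum_ip_iH(u_i)\ne0$. Then $\int\Psi H\ne0$ by Funk–Hecke. So $\Psi$ does not agree on $\mathbb S$ with any polynomial of degree less than $r$.

**Step 2: Accurate fits have large spread.** We claim that there is $c_1>0$ such that, for small $\varepsilon$ and all $G\in\mathcal O_k(\Theta)$,

$$
h(G,G_\varepsilon)\le c_1\varepsilon^r\quad\Longrightarrow\quad\operatorname{sp}(G)\ge c_1\varepsilon. \tag{5}
$$

Otherwise there are $\varepsilon_n\to0$ and $G_n$ with $h(G_n,G_{\varepsilon_n})=o(\varepsilon_n^r)$ and $\operatorname{sp}(G_n)=o(\varepsilon_n)$. By (A3), $k_*\ge2$. Proposition 2.1 gives, for each generic $\omega$,

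$$
\log\frac{W_1(\omega;G_n)}{W_2(\omega;G_n)}-\log\frac{W_1(\omega;G_*)}{W_2(\omega;G_*)}=\varepsilon_n^r\Psi(\omega)+o(\varepsilon_n^r).
$$

The second logarithm is affine in $\omega$. The first is an affine function plus the difference of two cumulant generating functions, each of a distribution supported within distance $\operatorname{sp}(G_n)$ of zero. Since $r\ge2$, Taylor's theorem shows that the left side is a polynomial of degree less than $r$, up to an error $O(\operatorname{sp}(G_n)^r)=o(\varepsilon_n^r)$.

By (F), $\Psi$ is then a uniform limit on $\mathbb S$ of polynomials of degree less than $r$. That space is closed, so this contradicts Step 1.

**Step 3: Change of measure.** Put $\varepsilon_n^r=An^{-1/2}$ and $E_n=\{\operatorname{sp}(\widehat G_n)\ge c_1\varepsilon_n\}$. For a large fixed $A$ and all large $n$, Proposition 2.2, Markov's inequality and (5) give $\mathbb P_{G_{\varepsilon_n}}(E_n)\ge1/2$.

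Since $g_{G_*}$ is bounded below, the second moment under $G_*$ of the $n$-sample likelihood ratio is at most $(1+C\varepsilon_n^{2r})^n\le e^{CA^2}$. The Cauchy–Schwarz inequality gives $\mathbb P_{G_*}(E_n)\ge e^{-CA^2}/4$. ∎

### A.3 Proof of Theorem 4.2

Steps 1 and 3 of Section A.1 hold for any admissible norm. It remains to replace Step 2. Suppose that $\delta_n=o(\varepsilon_n^r)$ along a subsequence.

For a singleton cell, $r=1$. The odd part of $P_n$ is $q_iv_i^\top\omega$, and (4) makes it $o(\varepsilon_n)$ uniformly on $\mathbb S$. This contradicts $\|v_i\|=\varepsilon_n$.

For a larger cell, $r=2$. Pass to a subsequence with $\varepsilon_n^{-2}\sum_iq_iv_iv_i^\top\to\Sigma$, a nonzero positive semidefinite matrix. Applying (4) to the even part of $P_n$ shows that $\omega^\top\Sigma\omega$ is constant on $\mathbb S$. The constant is positive, so $\|x\|_\star^2$ is a multiple of $x^\top\Sigma x$. This contradicts the hypothesis of (i).

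For the lower bound, repeat Section A.2 with two points $\pm u$, weights $1/2$ and $c(\varepsilon)=1$. Here $\Psi(\omega)=(u^\top\omega)^2/2$ is even and nonconstant on $\mathbb S$, so it is not affine there.

For (ii), a linear change of the covariate makes the norm Euclidean and preserves our assumptions. Apply Theorem 3.3(i), where the regular simplex gives $r\ge3$. ∎

## B Proofs for the Size of Harmonic Designs

Write $\mathbb E$ for the average over the design. Rotations and dilations preserve harmonic designs. So does orthogonal projection onto a subspace, provided that some point has a nonzero image.

### B.1 Proof of Theorem 3.4

**Part (a).** Project onto a plane containing a nonzero point, and identify the plane with $\mathbb C$. Then $\sum_ip_iz_i^l=0$ for $1\le l\le t$. If $t\ge m$, the Vandermonde system on the distinct nonzero $z_i$ forces their weights to vanish, which is impossible.

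**Part (b).** Strength two gives $\mathbb Ev=0$ and, after a dilation, $\mathbb Evv^\top=I$. The points affinely span $\mathbb R^d$, so $m\ge d+1$.

If $\xi\in\mathbb C^d$ and $\xi^\top\xi=0$, then $(\xi^\top v)^l$ is harmonic in $v$. Hence, for $l\le t$, the form $\mathbb E(\xi^\top v)^l$ vanishes on this complex cone and is divisible by the squarefree polynomial $\xi^\top\xi$. For strengths three and four, respectively, there are thus a real vector $c$ and a real symmetric matrix $A$ with

$$
\mathbb E(\xi^\top v)^3=3\|\xi\|^2\,c^\top\xi,\qquad \mathbb E(\xi^\top v)^4=6\|\xi\|^2\,\xi^\top A\xi\qquad(\xi\in\mathbb R^d). \tag{6}
$$

*Strength three.* Put $w_i=v_i-c$, and add $w_0=c$ with weight $p_0=1$. Expanding with (6) gives

$$
\sum_{i=0}^mp_iw_i^{\otimes3}=0. \tag{7}
$$

So the evaluations of linear forms and of quadratic forms at $w_0,\dots,w_m$ are orthogonal for the weights $p_i$. Therefore

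$$
d+\dim\operatorname{span}\{w_iw_i^\top\}\le m+1.
$$

Suppose that $m\le2d-1$, so this span has dimension at most $d$. In a basis chosen among the $w_i$, every $w_iw_i^\top$ must then be diagonal. Thus every $w_i$ lies on one of the $d$ axes.

By (7), each axis carries at least two nonzero points. Since $m+1\le2d$, each carries exactly two, and $c\ne0$. Let $w_1=\gamma c$ be the other point on the axis of $c$. Equation (7) gives $p_1\gamma^3=-1$, while $\sum_{i\ge1}p_iw_i=-c$ gives $p_1\gamma=-1$. Hence $p_1=1$, which is impossible because $m\ge d+1$.

*Strength four.* Define a linear functional $T$ on polynomials of degree at most two by $T(1)=1$, $T(y)=c$ and $T(yy^\top)=A$. Checking on powers of linear forms shows that

$$
\mathbb EF(v)=F(0)+\tfrac12T(\Delta F)\qquad(\deg F\le4).
$$

By (6) and Cauchy–Schwarz, $(c^\top\xi)^2\le\frac23\xi^\top A\xi$, and $A$ is positive definite. So $A-cc^\top$ is positive definite, and $T$ is positive on the square of every nonzero affine function. For a nonzero harmonic $H$ of degree at most two, it follows that

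$$
\mathbb EH(v)^2=H(0)^2+T(\|\nabla H\|^2)>0.
$$

Evaluation at the $m$ points is therefore injective on a space of dimension $d(d+3)/2$.

**Part (c).** We may assume $d\ge16l$. Let $P$ be the Gegenbauer polynomial of degree $2l$ for the sphere in $\mathbb R^d$, with $P(1)=1$, and put $\gamma=-\min_{[-1,1]}P$. Relabel so that $p_i\|v_i\|^{2l}$ is largest at $i=1$. Apply the design identity to the zonal harmonic

$$
v\mapsto\|v\|^{2l}P\Big(\frac{v^\top v_1}{\|v\|\,\|v_1\|}\Big).
$$

This gives $0\ge1-(m-1)\gamma$, so $m>1/\gamma$.

The zeros of $P$ are the eigenvalues of its Jacobi matrix. That matrix has zero diagonal, and its squared off-diagonal entries are

$$
\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd,\qquad 1\le j<2l.
$$

So the positive zeros $x_1>\dots>x_l$ satisfy $x_1^2\le8l/d\le1/2$. Now $P(x)=\prod_j(x^2-x_j^2)/(1-x_j^2)$ can be negative only for $|x|<x_1$. Hence $\gamma\le(2x_1^2)^l\le(16l/d)^l$.

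**Part (d).** After a projection, the design lies in $\mathbb R^{2\nu}=\mathbb C^\nu$. Let $\mathcal Z$ be its set of nonzero points. Let $V_s$ be the space of restrictions to $\mathcal Z$ of holomorphic polynomials of degree at most $s$. Holomorphic polynomials are harmonic. We construct one that vanishes at zero, is nonnegative on $\mathcal Z$, and is positive at some point of $\mathcal Z$.

*Step 1: Differentiating relations.* Rotate the design to maximize $\sum_{s\le D}\dim V_s$. Rank is lower semicontinuous, so each of these dimensions is constant under small further rotations.

For an antisymmetric complex matrix $J$, the real-linear map $z\mapsto J\bar z$ is skew. It generates rotations $R_\tau z=z+\tau J\bar z+O(\tau^2)$. By constant rank, any holomorphic $f$ of degree $s\le D$ vanishing on $\mathcal Z$ extends to an analytic family $f_\tau$, of degree at most $s$, with

$$
f_\tau(R_\tau z)=0\qquad(z\in\mathcal Z). \tag{8}
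$$

The coefficient of $\tau^j$ on the left is a polynomial in $(z,\bar z)$. It has total degree at most $s$ and degree at most $j$ in $\bar z$. Write $f_a=\partial f/\partial z_a$. Taking $j=1$ and $J=e_ae_b^\top-e_be_a^\top$ gives

$$
f_a\bar z_b-f_b\bar z_a\in V_D. \tag{9}
$$

*Step 2: Reducing powers of $\bar z$.* Fix $a$. Since $\binom{D+\nu-1}{\nu-1}>m$, some nonzero holomorphic $f$ of degree $s\le D$ vanishes on $\mathcal Z$ and does not involve $z_a$. Choose $w$ at which its leading form $f^{\rm top}$ is nonzero, and take $J=we_a^\top-e_aw^\top$.

In the coefficient of $\tau^s$ in (8), the part of degree $s$ in $\bar z$ is $f^{\rm top}(J\bar z)=f^{\rm top}(w)\bar z_a^s$. So on $\mathcal Z$, the power $\bar z_a^s$ equals a polynomial of total degree at most $s$ and of smaller degree in $\bar z$.

Repeating these substitutions, we can rewrite any polynomial on $\mathcal Z$, without raising its total degree, so that each $\bar z_a$ has exponent less than $D$. Its degree in $\bar z$ is then at most $L:=\nu(D-1)$.

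*Step 3: A common denominator.* Let $I$ be the space of holomorphic polynomials of degree at most $D$ vanishing on $\mathcal Z$. We claim that two members of $I$ have independent gradients at some point of $\mathcal Z$.

Otherwise, the gradients at each $z_i\in\mathcal Z$ are multiples of one nonzero vector $c_i$. Choose $u$ with $u^\top c_i\ne0$ for all $i$. By the same dimension count, there is a nonzero $f\in I$ with $\partial_uf=0$. Take one of least degree. Its gradient at $z_i$ is a multiple of $c_i$ annihilated by $u$, so it is zero. A nonzero partial derivative of $f$ then contradicts minimality. This proves the claim.

Thus there are $f,g\in I$ and indices $a,b$ such that $Q=f_ag_b-f_bg_a$ is nonzero somewhere on $\mathcal Z$. We have $\deg Q\le2D-2$. For every index $c$, three uses of (9) give

$$
f_ag_b\bar z_c\equiv f_ag_c\bar z_b\equiv f_bg_c\bar z_a\equiv f_bg_a\bar z_c\pmod{V_{2D-1}}.
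$$

Hence $Q\bar z_c\in V_{2D-1}$.

*Step 4: Positivity.* By Steps 2 and 3, every polynomial $F(z,\bar z)$ satisfies $Q^LF\in V_{\deg F+L(2D-2)}$. Apply this to $F=\overline Q^{\,L}\bar z_a$, multiply by $z_a$, and sum over $a$.

The result is a holomorphic polynomial that vanishes at zero and equals $|Q|^{2L}\|z\|^2$ on $\mathcal Z$. Its degree is at most $2L(2D-2)+2=4\nu(D-1)^2+2$. Its average over the design is positive, so its degree exceeds $t$.

**Part (e).** Dilate and relabel so that $\|v_1\|=\max_i\|v_i\|=1$. There is a polynomial $\phi$ of degree at most $t$, nonnegative on the sphere, with $\phi(v_1)=B(d,t)\int\phi>0$:

- For $t=2l$, take $\phi=R^2$, where $R$ is the reproducing kernel at $v_1$ for polynomials of degree at most $l$ on the sphere.
- For $t=2l+1$, take $\phi=(1+v_1^\top\omega)R^2$, where $R$ is the kernel at $v_1$ for homogeneous polynomials of degree $l$.

The harmonic extension $H$ of $\phi$ is a polynomial of degree at most $t$. By the maximum principle, it is nonnegative on the unit ball. Hence $p_1\phi(v_1)\le\mathbb EH(v)=H(0)=\int\phi$. ∎

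**An 18-point design.** In $\mathbb R^3$, spread weight $1/170$ evenly over the six points $\pm e_a$, and weight $169/170$ evenly over the twelve points $(\pm e_a\pm e_b)/\sqrt{13}$ with $a<b$. To check strength seven, it suffices to test harmonics invariant under signed permutations. In degrees one to seven, these are spanned by

$$
\sum_ax_a^4-3\sum_{a<b}x_a^2x_b^2,\qquad \sum_ax_a^6-\tfrac{15}2\sum_{a\ne b}x_a^4x_b^2+90x_1^2x_2^2x_3^2.
$$

Both equal $1$ on the first orbit and $-1/169$ on the second, so both averages vanish.

### B.2 Proof of Corollary 3.5

**Parts 1 and 2.** The regular $m$-gon, antipodal pair, regular simplex and cross-polytope are equal-weight spherical designs of strengths $m-1$, $1$, $2$ and $3$. Theorem 3.4(a) and (b) give the matching upper bounds.

**Part 3.** Bondarenko et al. (2013) proved that an equal-weight spherical design of strength $t$ with $m$ points exists whenever $m\ge C_dt^{d-1}$. This gives the lower bound. The first upper bound follows from Theorem 3.4(e), since $B(d,t)\asymp t^{d-1}$ for fixed $d$. The second follows from Theorem 3.4(d) with $D\asymp m^{1/(\nu-1)}$.

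**Part 4.** Kuperberg (2006, Theorem 3.1) constructs, for $d\ge6$, a positively weighted spherical design of strength five with $O(d^2)$ points. Theorem 3.4(c) with $l=3$ excludes strength six when $m\le(d/48)^3$.

For the second assertion, take $c=e^{-8}$, and put $\Lambda=\log(d/\log m)\ge8$ and $x=(\log m)/\Lambda\ge1$. With $l=\lceil2x\rceil\le3x$,

$$
l\log\frac d{16l}\ge2x(\Lambda-\log48)\ge\log m.
$$

So Theorem 3.4(c) gives $\overline r\le2l\le6x$.

By Tchakaloff's theorem, a positively weighted spherical design of strength $t$ exists with at most $\binom{d+t}t$ points. If $t=\lfloor x/4\rfloor\ge1$, then

$$
\log\binom{d+t}t\le t\log\frac{2ed}t\le\frac x4\big(\Lambda+\log(8e\Lambda)\big)\le\log m.
$$

Hence $\underline r>x/4$, and this is trivial if $t=0$. In both constructions, $N$ need only exceed the reciprocal of the smallest weight.

**Part 5.** The given design shows that $\underline r\ge t+1$. Theorem 3.4(e) shows that $\overline r\le t+1$. ∎

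## C Proof for the Convergence Rate of Density Estimation

Regard (1) as a function of independent arguments $(u,x)$, with $u$ in place of $M(x)$. Let $\mathcal S$ be the compact support of $(M(X),X)$, and choose an open ball in $\mathbb R^{2d}$ containing it. Let $\mathcal H$ be the Sobolev space $H^{d+1}$ of $\mathbb R^K$-valued functions on this ball, modulo those vanishing on $\mathcal S$. This is a Hilbert space. By Sobolev embedding, evaluations on $\mathcal S$ are uniformly bounded functionals, and $\mathcal H$ injects continuously into $L^2(P_X)$.

Fix the numbers of components of $G$ and $G'$. The function $\ell=\log g_G-\log g_{G'}$ is jointly analytic in $(u,x)$ and the parameters. It therefore depends analytically on the parameters as an element of $\mathcal H$. We claim that, on compact parameter sets,

$$
\|\ell\|_{\mathcal H}\lesssim\|\ell\|_{L^2}. \tag{10}
$$

If not, the semianalytic set $\{(G,G',c):\|\ell\|_{L^2}^2<c\|\ell\|_{\mathcal H}^2\}$ has a limit point with $c=0$. The curve selection lemma (Łojasiewicz, 1965) states that any limit point of a semianalytic set is the starting point of an analytic arc that otherwise lies in the set. Along such an arc, $\ell=\tau^a\ell_0+O(\tau^{a+1})$ with $\ell_0\ne0$ in $\mathcal H$. Then $\|\ell\|_{L^2}/\|\ell\|_{\mathcal H}$ has a positive limit, contradicting $c\to0$. This proves (10).

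All conditional probabilities are uniformly bounded below, so $\|\ell\|_{L^2}\asymp h(G,G')$. By (10), $\sup|g_G-g_{G'}|\lesssim h$. Together with $h^2\lesssim\|g_G-g_{G'}\|_\infty\|g_G-g_{G'}\|_1$, this gives the equivalences in Proposition 2.2.

Now let $P$ be the law under $G$ and $P_n$ the empirical measure. In the Hilbert space $\mathcal H^*$, the difference $P_n-P$ is an average of independent, centered, uniformly bounded vectors. So $\mathbb E\|P_n-P\|_{\mathcal H^*}^2\lesssim1/n$, uniformly in $G$.

Take $\ell=\log g_{\widehat G_n}-\log g_G$ and $h=h(\widehat G_n,G)$. The Kullback–Leibler divergence dominates $h^2$, so

$$
0\le P_n\ell\le-h^2+C\,h\,\|P_n-P\|_{\mathcal H^*}.
$$

Thus $h\le C\|P_n-P\|_{\mathcal H^*}$, which completes the proof. ∎

## D Proof for Identifiability

Fix a generic $\omega$ and an open interval $U$ of radii $\rho>0$ with $\rho\omega\in\operatorname{supp}X$. Let $S(z)=\operatorname{softmax}(z,0)$ for $z\in\mathbb R^{K-1}$, and let $\sigma$ be the logistic function. On this ray, an expert is $F_\zeta(\rho)=S(a+c\rho)$, where $\zeta=(a,c)$ and $c_s=b_s^\top\omega$.

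We use the standard fact that $\rho,e^{\gamma_1\rho},\dots,e^{\gamma_p\rho}$ are algebraically independent on $U$ whenever $\gamma_1,\dots,\gamma_p$ are linearly independent over $\mathbb Q$.

**Lemma D.1.**

*(i) Suppose that $\sum_iw_iF_{\zeta_i}=\sum_jw_j'F_{\zeta_j^*}$ on $U$, for positive probability vectors $w$ and $w'$. Then $\sum_iw_i\delta_{\zeta_i}=\sum_jw_j'\delta_{\zeta_j^*}$.*

*(ii) There is $\kappa>0$ such that the following holds. If $w_i\ge0$ and $\Delta_i:=\zeta_i-\zeta_j^*$ has norm at most $\kappa$ for $i\in\mathcal C_j$, then*

$$
\sup_U\Big\|\sum_iw_iF_{\zeta_i}-\sum_jw_j'F_{\zeta_j^*}\Big\|\gtrsim\sum_j\Big[\Big|\sum_{\mathcal C_j}w_i-w_j'\Big|+\Big\|\sum_{\mathcal C_j}w_i\Delta_i\Big\|+\sum_{\mathcal C_j}w_i\|\Delta_i\|^2\Big].
$$

*Proof of (i).* Let $E$ be the rational span of all the slopes $c_{is}$ and $c_{js}^*$. Choose a basis of $E$ in which they have integer coordinates. By algebraic independence, the hypothesis is an identity of rational functions. Hence, for every $\mathbb Q$-linear map $\phi:E\to\mathbb R$,

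$$
\sum_iw_iS(a_i+\phi(c_i))=\sum_jw_j'S(a_j^*+\phi(c_j^*)). \tag{11}
$$

On the real vector space of such maps, put $z_{js}=\phi(c_{js}^*)$ and $L_{is}=\phi(c_{is})$, with $z_{jK}=L_{iK}=0$. The forms $z_{js}$ with $s<K$ are linearly independent.

Let $\Gamma_s$ be the cone on which $z_{js}>z_{js'}$ for all $j$ and all $s'\ne s$. Along any ray in $\Gamma_s$, the right side of (11) tends to the vertex $e_s$ of the simplex. Every expert on the left must do the same. Thus $L_{is}-L_{is'}$ is positive on $\Gamma_s$ and negative on $\Gamma_{s'}$.

It is therefore a nonzero nonnegative combination of the forms $z_{js}-z_{js''}$, and also of the forms $z_{js''}-z_{js'}$. Comparing coefficients gives

$$
L_{is}-L_{is'}=\sum_j\mu_{ij}(z_{js}-z_{js'}),\qquad \mu_i\ge0,\quad\mu_i\ne0.
$$

Adding these identities around any three classes shows that $\mu_i$ does not depend on the pair $(s,s')$.

Fix $s<K$, and send $z_{js'}\to-\infty$ for all $j$ and all $s'\ne s,K$. Then (11) becomes

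$$
\sum_iw_i\sigma(a_{is}+\mu_i^\top y)=\sum_jw_j'\sigma(a_{js}^*+y_j),\qquad y\in\mathbb R^{k_*}.
$$

Distinct functions of this form are linearly independent. To see this, restrict them to a generic positive direction, so that they become distinct functions $\sigma(a+\mu x)$ with $\mu>0$. In any nontrivial relation, a term with the largest $\mu$ has a pole at $(-a+\mathrm i\pi)/\mu$ that no other term shares.

Since the weights are positive, each $i$ has $\mu_i=e_j$ and $a_{is}=a_{js}^*$ for some $j$, and the weights add up as claimed. The index $j$ is determined by $\mu_i$, so it is the same for every $s$. Finally, $L_{is}=z_{js}$ for all $\phi$ gives $c_i=c_j^*$.

*Proof of (ii).* Put

$$
\alpha_j=\sum_{\mathcal C_j}w_i-w_j',\qquad \gamma_j=\sum_{\mathcal C_j}w_i\Delta_i,\qquad \Sigma_j=\sum_{\mathcal C_j}w_i\Delta_i\Delta_i^\top.
$$

By Taylor's theorem, the difference of the two mixtures is

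$$
\sum_j\Big[\alpha_jF_{\zeta_j^*}+\gamma_j^\top\nabla_\zeta F_{\zeta_j^*}+\tfrac12\langle\Sigma_j,\nabla_\zeta^2F_{\zeta_j^*}\rangle\Big]+O\Big(\kappa\sum_j\operatorname{tr}\Sigma_j\Big).
$$

By homogeneity and compactness, it suffices to show that the main sum vanishes on $U$ only when all its coefficients do, given that each $\Sigma_j$ is positive semidefinite.

If the sum vanishes, algebraic independence lets us treat $\rho$ and the logits $a_{js}^*+c_{js}^*\rho$ as independent variables. The $j$th bracket then cannot depend on its own logits. Send all of them except the $s$th, called $y$, to $-\infty$. The $s$th coordinate of the bracket becomes

$$
\alpha_j\sigma(y)+(\gamma_j^{a_s}+\gamma_j^{c_s}\rho)\,\sigma'(y)+\tfrac12\big(\Sigma_j^{a_sa_s}+2\Sigma_j^{a_sc_s}\rho+\Sigma_j^{c_sc_s}\rho^2\big)\sigma''(y),
$$

and this must be constant in $y$. The functions $1,\sigma,\sigma',\sigma''$ are polynomials in $\sigma$ of distinct degrees, so they are linearly independent. Hence $\alpha_j$, $\gamma_j$ and the diagonal of $\Sigma_j$ vanish. Positive semidefiniteness gives $\Sigma_j=0$. ∎

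**Proof of Proposition 2.1.** Any subsequential limit of $G_n$ has density $g_{G_*}$ on $\operatorname{supp}X\setminus\{0\}$. Choose a generic $\omega$ that separates all distinct slope vectors among the limiting and true experts. By Lemma D.1(i), the limiting experts are exactly the true experts, possibly repeated. So along the full sequence the cells are eventually nonempty, and every fitted expert approaches the true expert of its cell.

For each generic $\omega$, apply Lemma D.1(ii) with the gate weights of $G_n$ and with $w_j'=W_j(\omega;G_n')$. Its left side is $O(\delta_n)$ by Proposition 2.2. This proves the bound on $W_j$.

All gate weights are bounded below because $\Theta$ is compact. The lemma therefore also gives $\|\Delta_i\|^2=O(\delta_n)$, and $\|\Delta_i\|=O(\delta_n)$ in singleton cells. Using $d$ linearly independent generic directions gives the bounds on $\eta_i^n$. ∎
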